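# Identification of linear dynamic networks with rank-reduced noise of unknown dynamics: generic path conditions and minimax rates beyond root-$N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the process noise in a dynamic network has a singular spectrum and exactly obeys a finite-order model, some modules can be estimated without any variance. We determine what remains of this effect when no such noise model is available. All nodes are measured, the module and noise topologies are known, and the modules are strictly proper and rational of bounded order. The noise filters are unknown and need not be rational: their impulse responses only satisfy $\sum_k k^{2s}|h_k|^2<\infty$ for some $s>1/2$. In a neighbourhood of a generic network we prove a dichotomy. If a module satisfies a condition on matchings and disjoint paths, which can be checked in polynomial time, then it can be estimated from $N$ samples with an error of order $N^{-s-1/2}$. Otherwise, for Gaussian signals, no estimator has a worst-case error of smaller order than $N^{-1/2}$. With small sensor noise of level $\sigma$, the fast rate becomes $N^{-s-1/2}+\sigma N^{-1/2}+\sigma^2$. For Gaussian signals and a module with a disturbed output node, each of these three terms is unavoidable, even if the process noise filters are known.

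## 1 Introduction

In a large interconnected system, a few physical causes often disturb many measured variables. The disturbances then have a singular spectral density, and the measured signals satisfy exact dynamic relations. For identification this is an opportunity, because an exact relation carries far more information than a noisy one.

Weerts, Van den Hof and Dankers (2018b) exploited this in dynamic networks. They showed that maximum likelihood estimation becomes a constrained least squares problem, derived its Cramér–Rao bound, and found that entire modules can be estimated *variance-free*. Everitt et al. (2015) had seen the same effect in single-input multi-output systems. The network result needs a finite-order model set that contains the true noise filters. Weerts et al. point out that their constraint can become infeasible if this fails, or if the initial conditions are not zero. They propose a penalty in its place and leave its accuracy unanalysed.

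Later work on rank-reduced noise has treated identifiability (Gevers et al., 2019), estimation of the deterministic relation between the components of a process (Cao et al., 2023), consistent multi-step least squares methods (Fonken et al., 2022), and likelihood methods for partial measurements (da Mata et al., 2023). All of it concerns rational spectra. This leaves open whether rank-reduced noise improves the *rate* of estimation once the noise model is only an approximation, and for which modules.

We answer both questions for fully measured networks with known module and noise topologies and with strictly proper rational modules of bounded order. The setting of Weerts et al. (2018b) is relaxed in two ways:

- The noise filters are unknown elements of a Sobolev class of smoothness $s>1/2$. They need not be rational or minimum-phase, and the initial conditions are unknown.
- The measurements may contain sensor noise of a small level $\sigma$, so that the measured spectrum is only nearly singular.

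Near a generic network, the modules fall into two classes. Those that satisfy a graph condition can be estimated at the rate $N^{-s-1/2}+\sigma N^{-1/2}+\sigma^2$. This rate is minimax optimal when the signals are Gaussian and the output node of the module is disturbed. For $s=1$ and $\sigma=0$ it equals $N^{-3/2}$. All other modules, for Gaussian signals, cannot be estimated faster than $N^{-1/2}$ in the worst case.

Several ingredients come from earlier work. Path conditions for identifiability are due to Hendrickx et al. (2019) and Weerts et al. (2018c), who build on van der Woude (1991). Our condition has the form of the single-module condition of Weerts et al. (2018c), but the paths start from a different set. That set is defined through the circuits of the noise topology, known in fault diagnosis as minimal structurally overdetermined sets (Krysander et al., 2008). The exponent $s+1/2$ is that of randomized numerical integration (Bakhvalov, 1959). Our first estimation step adapts the multilevel approximation scheme of Wasilkowski and Woźniakowski (2007) and Krieg (2019). That scheme uses independent samples and a known orthonormal basis, whereas here there is one dependent data record with an unknown spectrum.

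Section 2 defines the network. Section 3 gives the graph condition and the main theorem. The estimator is constructed in Section 4, and the lower bounds are discussed in Section 5. Section 6 contains examples. The longer proofs are in the appendices.

## 2 Dynamic network definition

For a filter $f(z)=\sum_{k\in\mathbb Z}f_kz^{-k}$ with real matrix coefficients, let

$$\|f\|_a^2=\sum_k(1+|k|)^{2a}|f_k|^2,\qquad a\in\mathbb R,$$

where $|\cdot|$ is the Frobenius norm. Thus $\|f\|_0$ is the $L^2$ norm on the unit circle. We write $\|f\|_\infty$ for the supremum of the spectral norm on that circle, $f^*(z)=f(z^{-1})^T$, and $\Pi_nf$ for the truncation of $f$ to the lags $|k|\le n$. The $j$th unit vector is $\iota_j$.

Fix $s>1/2$ and let $\mathcal W_s=\{f:\|f\|_s<\infty\}$. We use three standard facts.

- **(F1)** $\|f\|_\infty\le\sum_k|f_k|\lesssim\|f\|_s$ and $\|fg\|_s\lesssim\|f\|_s\|g\|_s$. By duality, $\|fg\|_{-s}\lesssim\|f\|_{-s}\|g\|_s$.
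- **(F2)** $\|f-\Pi_nf\|_0\le n^{-s}\|f\|_s$ and $\|f-\Pi_nf\|_{-s}\le n^{-s}\|f\|_0$.
- **(F3)** A square $f\in\mathcal W_s$ that is nonsingular on the unit circle has an inverse in $\mathcal W_s$, which depends continuously on $f$.

Fact (F3) is Wiener's lemma for this algebra. It holds because Laurent polynomials are dense and $\|z^k\|_s$ grows polynomially, so that the characters are the evaluations on the circle.

A network $\mathcal S=(G,R,H)$ with $L$ nodes $w$, $K\ge0$ external excitations $r$ and $p$ noise sources $e$ is described by

$$w(t)=G(q)w(t)+R(q)r(t)+H(q)e(t),\tag{1}$$

with $q$ the forward shift. The matrices $G$ and $R$ are rational, proper and stable. In addition, $G$ is strictly proper with zero diagonal, and $(I-G)^{-1}$ is stable. The noise filter $H\in\mathcal W_s$ is causal. The data are $N$ consecutive samples of the stationary process

$$y=\begin{bmatrix}w\\ r\end{bmatrix}+D\eta=T\begin{bmatrix}e\\ r\end{bmatrix}+D\eta,\qquad T=\begin{bmatrix}(I-G)^{-1}H&(I-G)^{-1}R\\0&I\end{bmatrix}.\tag{2}$$

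The sensor noise filter $D$ is square, causal and unknown, with $\|D\|_s\le\sigma$. Exact measurements correspond to $\sigma=0$.

We take $\operatorname{col}(e,r)=W(q)\xi$, where $W\in\mathcal W_s$ is a fixed causal square filter that is nonsingular on the unit circle. This allows correlated noise sources and coloured excitations. The vectors $\zeta(t)=\operatorname{col}(\xi(t),\eta(t))$ are independent and have one fixed distribution, with zero mean, identity covariance and finite fourth moments.

The prior knowledge consists of two topologies.

- **Module topology.** Each entry of $G$ and $R$ is either *fixed* (known, possibly zero) or *free*. The network graph has the vertices $w_k$ and $r_m$, and an edge for each entry that is not fixed to zero. We put $\mathcal Y_j=\{w_i:G_{ji}\text{ is free}\}$.
- **Noise topology.** For each node $j$ a set $\mathcal E_j\subseteq\{1,\dots,p\}$ is given. The entry $H_{jl}$ is free if $l\in\mathcal E_j$ and zero otherwise. A *matching* pairs distinct nodes $j$ with distinct sources $l\in\mathcal E_j$. We assume that some matching covers all $p$ sources.

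**Definition 1 (model set).** The set $\mathcal M_d$ consists of the pairs $(G,R)$ with the given module topology and with $G$ strictly proper, whose free entries are proper rational functions of degree at most $d$, with poles in $|z|\le1-1/d$ and with $\|\cdot\|_\infty\le d$. For a nominal network $\mathcal S^0=(G^0,R^0,H^0)$, the neighbourhood $\mathcal U_\rho$ consists of the networks with $(G,R)\in\mathcal M_d$, with the given noise topology, and with

$$\|G-G^0\|_s+\|R-R^0\|_s+\|H-H^0\|_s\le\rho .$$

The noise filter is not parametrized. Constants hidden in $\lesssim$ may depend on $s$, $d$, $\rho$, $\mathcal S^0$, $W$, the distribution of $\zeta$ and the tuning parameters of Section 4. They do not depend on $N$, $\sigma$, $D$, or the members of $\mathcal U_\rho$ and $\mathcal M_d$ under consideration.

## 3 The path condition and the main result

For a set $C$ of nodes, write $\mathcal E(C)=\bigcup_{j\in C}\mathcal E_j$.

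**Definition 2 (circuits).** A *circuit* is an inclusion-minimal set $C$ of nodes with $|\mathcal E(C)|<|C|$. A node is *redundant* if it lies in a circuit. The nodes *outside* a circuit $C$ are

$$\mathcal O(C)=\{k:\mathcal E_k\not\subseteq\mathcal E(C)\}.$$

The disturbances on a circuit have a singular spectrum, whatever the noise filters are. By Hall's theorem, $|\mathcal E(C)|=|C|-1$, and $C\setminus\{k\}$ can be matched onto $\mathcal E(C)$ for every $k\in C$. These sets are the circuits of a transversal matroid. In particular, a node $j\in V$ lies in no circuit contained in $V$ if and only if every maximum matching of $V$ covers $j$ (Oxley, 2011).

**Definition 3 (path condition).** For a redundant node $j$, let

$$\mathcal X_j=\{w_k:\ k\in\mathcal O(C)\text{ for some circuit }C\ni j\}\ \cup\ \{r_m:\ R_{jm}\text{ is fixed}\}.$$

For any other node, let $\mathcal X_j=\emptyset$. Let $b(\mathcal X,\mathcal Y)$ be the largest number of vertex-disjoint paths from $\mathcal X$ to $\mathcal Y$ in the network graph, where paths of length zero are allowed. A free module $G_{ji}$ satisfies the *path condition* if

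$$b(\mathcal X_j,\mathcal Y_j)>b(\mathcal X_j,\mathcal Y_j\setminus\{w_i\}).\tag{3}$$

The condition can be checked in polynomial time. Indeed, $w_k\in\mathcal X_j$ if and only if, for some $l\in\mathcal E_k$, node $j$ lies in a circuit contained in

$$V_l=\{k':l\notin\mathcal E_{k'}\}.$$

This is decided by maximum matchings, and both sides of (3) are maximum flows.

Let $\mathcal T_j$ be the submatrix of $(I-G)^{-1}[\,I\ \ R\,]$ with rows $\mathcal Y_j$ and columns $\mathcal X_j$. The submatrix with rows $\mathcal Y$ and columns $\mathcal X$ always has rank at most $b(\mathcal X,\mathcal Y)$ over $\mathbb R(z)$. Equality holds for almost all choices of the transfer functions on the edges (van der Woude, 1991; Weerts et al., 2018c, Proposition 2).

**Assumption 1 (generic nominal network).**

- **(a)** At $\mathcal S^0$, the matrix $\mathcal T_j$ has rank $b(\mathcal X_j,\mathcal Y_j)$. With row $w_i$ deleted, it has rank $b(\mathcal X_j,\mathcal Y_j\setminus\{w_i\})$.
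- **(b)** The products of distinct free entries of $H^0$, including the empty product, are linearly independent over $\mathbb R(z)$.
- **(c)** Every minor of $H^0$ whose rows can be matched onto its columns has no zeros on the unit circle.

Part (a) is the usual genericity condition on the modules. The other two parts are generic in the noise filter.

**Proposition 1.** *Among the causal $H^0\in\mathcal W_s$ with the given noise topology, those that satisfy (b) and (c) contain a countable intersection of open dense sets.*

**Proof.** See Appendix A. ∎

Define

$$\psi(N,\sigma)=N^{-s-1/2}+\sigma N^{-1/2}+\sigma^2 .$$

We write $X=O_P(a)$ if for every $\epsilon>0$ there is an $A$ with $\Pr(X>Aa)\le\epsilon$ for all $\mathcal S\in\mathcal U_\rho$ and all $\|D\|_s\le\sigma$, whenever $N$ is large enough and $\sigma\ge0$ is small enough.

**Theorem 1.** *Let $s>1/2$, let $G_{ji}$ be a free module, and let $\mathcal S^0$ satisfy Assumption 1, with $(G^0,R^0)\in\mathcal M_d$.*

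1. *If the path condition holds, then there are a $\rho>0$ and an estimator such that*
$$\|\hat G_{ji}-G_{ji}\|_\infty=O_P\big(\psi(N,\sigma)\big).$$

*For the next two parts, let $\zeta$ be Gaussian, let $d$ be sufficiently large, and let $\rho>0$ be arbitrary.*

2. *If $\mathcal E_j\ne\emptyset$, then there is a $c>0$ such that, for all large $N$ and small $\sigma$, every estimator satisfies*
$$\sup_{\mathcal S\in\mathcal U_\rho,\ \|D\|_s\le\sigma}\Pr\big(\|\hat G_{ji}-G_{ji}\|_\infty\ge c\,\psi(N,\sigma)\big)\ge\tfrac14 .$$
*This remains true if the estimator is given $H$.*

3. *If the path condition fails, then there is a $c>0$ such that, for $\sigma=0$ and all large $N$, every estimator satisfies*
$$\sup_{\mathcal S\in\mathcal U_\rho}\Pr\big(\|\hat G_{ji}-G_{ji}\|_\infty\ge cN^{-1/2}\big)\ge\tfrac14 .$$

Part 1 is proved in Section 4, and parts 2 and 3 in Appendices D and E.

**Remark 1.** Assumption 1 concerns only the centre of $\mathcal U_\rho$. Part 1 holds uniformly over the whole neighbourhood, which includes rational noise filters. If $H^0$ has an exponentially decaying impulse response and satisfies the assumption, part 1 applies for every $s$. With exact measurements, every polynomial rate is then attainable at $\mathcal S^0$.

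An important special case is that nothing is known about the noise except its rank.

**Corollary 1.** *Let all entries of $H$ be free, let $p<L$, and let Assumption 1 hold. Then every module that satisfies the generic identifiability condition of Weerts et al. (2018c, Proposition 3) can be estimated as in Theorem 1(1). If $R=I$ is fixed, this applies to every free module.*

**Proof.** The circuits are the sets of $p+1$ nodes, and no node is outside any of them. So $\mathcal X_j=\{r_m:R_{jm}\text{ is fixed}\}$, and (3) is the cited condition. If $R=I$, the edges $r_k\to w_k$ are the required paths. ∎

## 4 A two-step estimator

We first estimate the exact relation among the measured signals, without using the topologies. We then select the modules for which that relation makes the disturbances on every circuit singular. Until the last paragraph of this section we assume $\sigma\le N^{-1/2}$.

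### 4.1 Estimating the exact relation

By Assumption 1(c), the nominal transfer matrix $T^0$ has full column rank on the unit circle. Choose a causal FIR filter $Q$ such that $QT^0$ is square and nonsingular there. A delayed truncation of $(T^0)^*$ always works, and often $Q$ can simply select $r$ and $p$ of the nodes. For $\mathcal S$ near $\mathcal S^0$ define

$$x=Q(q)y,\qquad F=T(QT)^{-1}\in\mathcal W_s .$$

If $\sigma=0$, then $y=F(q)x$ holds exactly. The filter $F$ is in general two-sided.

Fix an integer $\kappa\ge2$ and put

$$\lambda=1+\kappa^{-2},\qquad n_m=\lceil\lambda^m\sqrt N\rceil,\qquad t_0=0,\qquad t_{m+1}=t_m+(\kappa+3)n_m .$$

Let $I_m=\{t_m+2n_m+1,\dots,t_m+(\kappa+2)n_m\}$. Starting from $\hat F^{(0)}=0$, update the coefficients with $|k|\le n_m$ by

$$\hat F^{(m+1)}_k=\hat F^{(m)}_k+\frac1{\kappa^2n_m}\sum_{t\in I_m}\big(y(t)-\hat F^{(m)}(q)x(t)\big)\,x(t-k)^T .\tag{4}$$

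The other coefficients remain zero. The estimate is $\hat F=\hat F^{(J)}$, where $J$ is the largest index with $t_J\le N$.

Each update is one gradient step on a new block of data, and the final model order is proportional to $N$. For large $N$ only $y(1),\dots,y(N)$ are used, so no initial conditions are needed.

**Proposition 2.** *For every sufficiently large $\kappa$ there is a $\rho>0$ such that, for $\sigma\le N^{-1/2}$,*

$$\|\hat F-F\|_0=O_P(N^{-s}+\sigma),\qquad\|\hat F-F\|_{-s}=O_P\Big(\frac{N^{-s}+\sigma}{\sqrt N}\Big),\qquad\|\hat F\|_\infty=O_P(1).$$

**Proof.** See Appendix B. ∎

The second bound says that smooth linear functionals of $F$ gain a further factor $\sqrt N$ in accuracy.

### 4.2 Fitting the modules

For a matrix $A$ with $L$ rows, let $\det_C A$ be the row vector of all $|C|\times|C|$ minors of its rows $C$. With the weak norm $\|f\|_*=\sum_k2^{-|k|}|f_k|$, define

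$$\mathcal V(G',R';F)=\sum_{\text{circuits }C}\big\|\det\nolimits_C\big([\,I-G'\ \ \ -R'\,]F\big)\big\|_*,$$

$$(\hat G,\hat R)\in\arg\min_{(G',R')\in\mathcal M_d}\mathcal V(G',R';\hat F).\tag{5}$$

The criterion is continuous and $\mathcal M_d$ is compact in $\mathcal W_s$, so a measurable minimizer exists. The criterion takes the place of the constraint of Weerts et al. (2018b), with the noise model eliminated.

**Proposition 3.** *Let Assumption 1 and the path condition hold. For small $\rho$, all $(G,R,H)\in\mathcal U_\rho$ and all $(G',R')\in\mathcal M_d$,*

$$\mathcal V(G,R;F)=0,\qquad\|G'_{ji}-G_{ji}\|_\infty\lesssim\mathcal V(G',R';F).$$

**Proof.** See Appendix C. ∎

The bound is global in the candidate model. The module orders may be overestimated, and the other modules need not be identifiable.

**Proof of Theorem 1(1).** Put $\Delta=F-\hat F$ and expand each minor in $\mathcal V(G',R';\hat F)$ in powers of $\Delta$.

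A linear term is an entry of $\Delta$ times a function that is bounded in $\mathcal W_s$. Since $\|\cdot\|_*\lesssim\|\cdot\|_{-s}$, its weak norm is $\lesssim\|\Delta\|_{-s}$ by (F1). A term of higher degree has $L^1$ norm, and hence weak norm, $\lesssim\|\Delta\|_0^2(1+\|\Delta\|_\infty)^L$. Because $s>1/2$ and $\sigma\le N^{-1/2}$, we have $(N^{-s}+\sigma)^2\le2(N^{-s}+\sigma)N^{-1/2}$. Proposition 2 therefore gives

$$\sup_{(G',R')\in\mathcal M_d}\big|\mathcal V(G',R';\hat F)-\mathcal V(G',R';F)\big|=O_P(\psi(N,\sigma)).$$

Since $\mathcal V(G,R;F)=0$, the value $\mathcal V(\hat G,\hat R;F)$ is at most twice this supremum. Proposition 3 gives the claim.

If $\sigma>N^{-1/2}$, apply the same estimator to the first $\lfloor\sigma^{-2}\rfloor$ samples. Its error is $O_P(\sigma^2)$. ∎

## 5 Lower bounds on the estimation error

The lower bounds use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). The data covariance may be singular, so we need a version that does not invert it.

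**Lemma 1.** *Let $y=Y_0\zeta$ and $y=Y_1\zeta$ be two Gaussian hypotheses. There is a $c_0>0$, depending only on $L+K$, with the following property. If*

$$\|\varphi(Y_1-Y_0)\|_0\le c_0N^{-1/2}\|\varphi Y_0\|_0\tag{6}$$

*for every row filter $\varphi$ with lags $0,\dots,N-1$, then the two distributions of the data are within total variation distance $1/2$.*

**Proof.** Every linear functional of the data has the form $\varphi(q)y(N)$, and its standard deviation under hypothesis $a$ is $\|\varphi Y_a\|_0$. Put $h=c_0N^{-1/2}\le1/2$. By (6), the two covariance matrices have the same range, and their relative eigenvalues $\mu_k$ on that range lie in $[(1-h)^2,(1+h)^2]$. The Kullback–Leibler divergence $\frac12\sum_k(\mu_k-1-\log\mu_k)$ is thus at most an absolute constant times $(L+K)Nh^2$. Pinsker's inequality completes the proof. ∎

When the distance is at most $1/2$, every estimator has, under one of the hypotheses, probability at least $1/4$ of erring by at least half the distance between the two values of $G_{ji}$.

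The hypotheses constructed in Appendices D and E show where each rate comes from. A noise filter in $\mathcal W_s$ can contain an echo with a delay of order $N$ and an amplitude of order $N^{-s}$. Within the data record this echo acts as a noise floor, which gives the term $N^{-s-1/2}$. Sensor noise is a second floor, and it can also mask a change of order $\sigma^2$ in the spectrum. When the path condition fails, the module can be changed without changing the exact relation at all.

## 6 Examples

In the examples $K=0$, $\sigma=0$ and Assumption 1 holds. The lower bounds are those of Theorem 1.

**Example 1.** Take the three-node network simulated by Weerts et al. (2018b), with free modules $G_{12}$, $G_{13}$, $G_{23}$ and $G_{31}$. Let $\mathcal E_1=\{1\}$ and $\mathcal E_2=\mathcal E_3=\{2\}$, now with unknown dynamic noise filters and without external excitation. The only circuit is $\{2,3\}$, and $\mathcal X_2=\mathcal X_3=\{w_1\}$. Hence $G_{23}$ and $G_{31}$ have minimax rate $N^{-s-1/2}$. These are the two modules found to be variance-free in that paper. Node 1 is not redundant, so $G_{12}$ and $G_{13}$ cannot be estimated faster than $N^{-1/2}$.

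**Example 2.** Redundancy and identifiability together do not suffice. Let $\mathcal E_1=\{1\}$, $\mathcal E_2=\{1,2\}$ and $\mathcal E_3=\{2\}$, and let $G_{13}$ be the only module. Every node is redundant. The module is generically identifiable, because $e_2$ reaches $w_3$ and does not enter node 1 directly. However, $\mathcal X_1=\emptyset$, so the rate $N^{-1/2}$ cannot be improved.

**Example 3.** Let $\mathcal E_1=\mathcal E_2=\{1\}$ and $\mathcal E_3=\dots=\mathcal E_L=\{2\}$, and let $G_{13},\dots,G_{1L}$ be the only modules. Then $\mathcal X_1=\mathcal Y_1$, and all $L-2$ modules have minimax rate $N^{-s-1/2}$, although there are just two noise sources. For rational noise filters and unrestricted module orders, identifiability allows at most $K+p$ parametrized entries in a row (Weerts et al., 2018a). That limit does not apply here. By Assumption 1(b), rational modules cannot cancel the noise filters against each other, so each of the nodes $3,\dots,L$ acts as a separate excitation.

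## 7 Conclusions

The advantage of rank-reduced noise does not depend on an exact finite-order noise model. Near a generic network with known topologies and rational modules of bounded order, and for noise filters of smoothness $s>1/2$, the modules that satisfy a path condition can be estimated at the rate $N^{-s-1/2}$. For Gaussian signals this rate is optimal at disturbed nodes, its degradation under small sensor noise is known up to constants, and the remaining modules are limited to $N^{-1/2}$ at best.

The results are local and concern rates, not constants. The choices of $Q$ and $\kappa$ depend on the neighbourhood, the estimator uses the bound $\sigma$, and the finite-dimensional problem (5) is not convex. The range $s\le1/2$ is not treated.

## Appendix A. Proof of Proposition 1

Number the free entries $h_0,h_1,\dots$. For an integer $n\ge0$, consider the functions $z^{-a}\prod_{k\in S}h_k$, for $0\le a\le n$ and all index sets $S$. They are linearly independent over $\mathbb R$ exactly when their $L^2$ Gram determinant is nonzero, which is an open condition.

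The determinant is nonzero for $h_k=z^{-(n+1)2^k}$, and it is a polynomial on each line through that point. So the condition is also dense. After clearing denominators, (b) is the intersection of these conditions over all $n$.

Condition (c) is open by (F1). For density, approximate $H^0$ by an FIR filter for which none of the relevant minors vanishes identically. These minors have finitely many zeros. The substitution $z\mapsto az$, with a suitable real $a$ close to 1, keeps all of them off the unit circle. ∎

## Appendix B. Proof of Proposition 2

Write $y=Y\zeta$ and $x=X\zeta$, with $Y=[\,TW\ \ D\,]$ and $X=QY$, and let $\Phi=XX^*$. First fix a neighbourhood on which $\|F\|_s$, $\|X\|_s$ and $\|Y\|_s$ are bounded and $\Phi\ge\alpha I$ on the circle, for some $\alpha>0$. Put $\Delta_m=F-\hat F^{(m)}$. The residual in step $m$ is $\varepsilon=P\zeta$, with

$$P=\Delta_mX+[\,0\ \ \ (I-FQ)D\,].$$

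Hence $\|P\|_0\lesssim\|\Delta_m\|_0+\sigma$ and $\|PX^*-\Delta_m\Phi\|_0\lesssim\sigma^2$. For $|k|\le n_m$ define

$$\nu_{m,k}=\frac1{\kappa n_m}\sum_{t\in I_m}\varepsilon(t)x(t-k)^T-(\Delta_m\Phi)_k,$$

and let $\nu_m$ be the filter with these coefficients. The recursion (4) becomes

$$\Delta_{m+1}=\Delta_m-\kappa^{-1}\Pi_{n_m}(\Delta_m\Phi)-\kappa^{-1}\nu_m .\tag{7}$$

**Step 1: one block.** In this step the hidden constants do not depend on $\kappa$. Write $n=n_m$ and $M=\kappa n\le N$. Since $s>1/2$ and $n\ge\sqrt N$, we may assume $n^{-2s}\le1/M$.

Let $\mathcal F_m$ be generated by $\zeta(t)$, $t\le t_m$. Then $\Delta_m$ is $\mathcal F_m$-measurable. For any signal $f$, put $f^-=\mathbb E[f\mid\mathcal F_m]$ and $f^+=f-f^-$. Define

$$\chi_m^2=\frac1M\sum_{t_m+n<t\le t_{m+1}}\big(|x^-(t)|^2+|y^-(t)|^2\big),$$

$$\Omega_m=\{\chi_l^2\le1/(\kappa n_l)\text{ for all }l\le m\}\in\mathcal F_m .$$

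By (F2), $\mathbb E\chi_m^2\lesssim n^{-2s}$. By Markov's inequality, the event $\Omega=\Omega_{J-1}$ fails with probability $\lesssim\kappa\sum_mn_m^{1-2s}$. This tends to zero as $N\to\infty$, because $n_m\ge\lambda^m\sqrt N$.

Since $\hat F^{(m)}=\Pi_nF-\Pi_n\Delta_m$, we have

$$\|\hat F^{(m)}\|_\infty\lesssim1+\sqrt n\,\|\Delta_m\|_0 .\tag{8}$$

Let $\omega^2=M^{-1}\sum_{t\in I_m}|\varepsilon^-(t)|^2$. As $\varepsilon^-=y^--\hat F^{(m)}x^-$, on $\Omega_m$ we have

$$\omega\le(1+\|\hat F^{(m)}\|_\infty)\chi_m\lesssim\chi_m+\|\Delta_m\|_0 .$$

Now split $\varepsilon x^T=\varepsilon^+(x^+)^T+\varepsilon^-(x^+)^T+\varepsilon(x^-)^T$, with $x$ evaluated at $t-k$. We bound the three block averages, conditionally on $\mathcal F_m$ and on the event $\Omega_m$.

- The mean of the first average differs from $(PX^*)_k$ only by terms in which $X$ has a lag larger than $n$. The difference is $\lesssim\|P\|_0n^{-s}\le\|P\|_0/\sqrt M$. Each entry of the average is a quadratic form in the variables $\zeta(t)$, $t>t_m$. Its matrix is $M^{-1}\mathsf P^T\mathsf X$, where the convolution matrices satisfy $|\mathsf P|\le\sqrt M\|P\|_0$ and $\|\mathsf X\|_{\rm op}\le\|X\|_\infty$. For independent centred vectors with bounded fourth moments, the variance of a quadratic form is at most a constant times the squared Frobenius norm of its matrix. The variance is therefore $\lesssim\|P\|_0^2/M$.
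- The second average is linear in the same variables. Its second moment is $\lesssim\|X\|_\infty^2\omega^2/M$.
- By Cauchy–Schwarz, the second moment of the third average is at most $(\|P\|_0^2+\omega^2)\chi_m^2\le(\|P\|_0^2+\omega^2)/M$.

Put $a_m^2=\mathbb E[\|\Delta_m\|_0^2\,1_{\Omega_{m-1}}]$, with $\Omega_{-1}$ the sure event. Using $\sigma^2\le\sigma/\sqrt M$ and $\Omega_m\subseteq\Omega_{m-1}$, we obtain

$$\big(\mathbb E[|\nu_{m,k}|^21_{\Omega_m}]\big)^{1/2}\le c_1\,\frac{a_m+\sigma+n_m^{-s}}{\sqrt{\kappa n_m}},\qquad|k|\le n_m,\tag{9}$$

with $c_1$ independent of $\kappa$.

**Step 2: the $L^2$ error.** Put $\gamma=1-\alpha/(2\kappa)$ and $A=I-\Phi/\kappa$. For all large $\kappa$,

$$\kappa\ge\|\Phi\|_\infty,\qquad c_1\sqrt{3/\kappa}\le\alpha/2,\qquad\gamma\lambda^{2s+1}<1.$$

Fix such a $\kappa$; constants may now depend on it. The definition of $J$ gives $\lambda^J\asymp\sqrt N$ and $n_J\asymp N$. Hence $\gamma^J\lesssim N^{-s-1/2}$.

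Equation (7) can be written as

$$\Delta_{m+1}=(F-\Pi_{n_m}F)+\Pi_{n_m}(\Delta_mA)-\kappa^{-1}\nu_m .$$

Here $\|A\|_\infty\le1-\alpha/\kappa$, and $\nu_m$ has at most $3n_m$ coefficients. So (F2) and (9) give

$$a_{m+1}\le\gamma a_m+c_2(n_m^{-s}+\sigma).$$

Since $\gamma\lambda^s<1$, iteration yields

$$a_m\lesssim\gamma^m+n_m^{-s}+\sigma .\tag{10}$$

Taking $m=J$ proves the first bound. The third bound then follows from (8).

**Step 3: the weak error.** By (F3), the spectral radius of $A$ in the complexified algebra $\mathcal W_s$ is the largest spectral radius of its values on the circle. At $\mathcal S^0$ with $D=0$, this is at most $1-\alpha/\kappa<\gamma$. So, in an equivalent submultiplicative norm, $\|A^{m_0}\|<\gamma^{m_0}$ for some $m_0$. This inequality persists for small $\rho$ and $\sigma$. Therefore $\|A^m\|_s\lesssim\gamma^m$ uniformly.

Now write (7) as

$$\Delta_{m+1}=\Delta_mA+\kappa^{-1}\big(\Delta_m\Phi-\Pi_{n_m}(\Delta_m\Phi)\big)-\kappa^{-1}\nu_m .$$

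By (F2), the middle term has $\|\cdot\|_{-s}$ norm $\lesssim n_m^{-1/2}\|\Delta_m\|_0$. The last term is controlled by (9), because $\sum_k(1+|k|)^{-2s}<\infty$. Unrolling the recursion and using (F1) and (10),

$$\big(\mathbb E[\|\Delta_J\|_{-s}^21_\Omega]\big)^{1/2}\lesssim\gamma^J+\sum_{m<J}\gamma^{J-m}\,\frac{\gamma^m+n_m^{-s}+\sigma}{\sqrt{n_m}}\lesssim\frac{N^{-s}+\sigma}{\sqrt N}.$$

The last inequality uses $\gamma\lambda^{s+1/2}<1$ and $\sum_mn_m^{-1/2}\lesssim1$. This proves the second bound. ∎

## Appendix C. Proof of Proposition 3

Call a family of proper rational functions *tame* if their degrees and sup norms are bounded and their poles lie in one disc of radius less than 1. With monic denominators, all coefficients in such a family are bounded. Every sequence in it therefore has a subsequence that converges to a rational function, both in $\mathcal W_s$ and uniformly outside any slightly larger disc.

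The entries of $\mathcal M_d$ are tame. For small $\rho$, so are the entries of $(I-G)^{-1}$ on $\mathcal U_\rho$. Indeed, $\det(I-G^0)$ is bounded away from zero outside some disc of radius less than 1, and this persists for nearby $G$ by the uniform convergence just noted.

Put $U=(I-G')(I-G)^{-1}$. Then $U(\infty)=I$ and

$$B:=[\,I-G'\ \ \ -R'\,]\,T=[\,UH\ \ \ UR-R'\,].$$

For a circuit $C$, let $Z$ be the matrix with rows $C$ that consists of the columns $U_{C,k}$, $k\in\mathcal O(C)$, and of all columns of $(UR-R')_C$.

If $l\notin\mathcal E(C)$, then $H_{kl}\ne0$ only for $k\in\mathcal O(C)$. So every column of $B_C$, other than the $|C|-1$ columns indexed by $\mathcal E(C)$, is linear in $Z$. Every minor in $\det_CB$ contains such a column. At the true model $Z=0$, so $\det_CB=0$. By the Cauchy–Binet formula, $\det_C(B(QT)^{-1})$ equals $\det_CB$ times a compound matrix of $(QT)^{-1}$. Hence $\mathcal V(G,R;F)=0$.

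**Step 1: $\|Z\|_\infty\lesssim\mathcal V(G',R';F)$ for small $\rho$.** Suppose not. Then there are networks $\mathcal S_n\to\mathcal S^0$ and candidates $(G'_n,R'_n)$ with $\delta_n=\|Z_n\|_\infty>0$ and $\mathcal V_n/\delta_n\to0$. By tameness, along a subsequence $U_n\to\bar U$ and $Z_n/\delta_n\to\bar Z$ in $\mathcal W_s$, and $R'_n$ converges too. The limits are rational, with $\bar U(\infty)=I$ and $\|\bar Z\|_\infty=1$.

In each minor of $\det_CB_n$, divide by $\delta_n$ one column that is linear in $Z_n$. This shows that $\det_CB_n/\delta_n$ converges in $\mathcal W_s$. Its limit, multiplied by the invertible compound matrix of $(QT^0)^{-1}$, has weak norm zero. So the limit is zero. In particular, for $h=H^0$,

$$\det\Big[\,\bar U_{C}\,h_{\cdot,\mathcal E(C)}\ \ \ \sum_{k\in\mathcal O(C)}\bar Z_k\,h_{kl}\,\Big]=0\qquad\text{for all }l\notin\mathcal E(C).\tag{11}$$

The same holds with the last column replaced by any column of $\bar Z$ that belongs to an external excitation.

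These determinants are linear combinations, over $\mathbb R(z)$, of products of distinct free entries of $h$. By Assumption 1(b), they vanish for *every* $h$ with the given noise topology. Given $k\in\mathcal O(C)$, choose $l\in\mathcal E_k\setminus\mathcal E(C)$ and let column $l$ of $h$ be $\iota_k$. In the columns $\mathcal E(C)$, set the rows that are not in $C$ to zero. We conclude that every column $\bar z$ of $\bar Z$ satisfies

$$\det[\,\bar U_{CC}\,h_{C,\mathcal E(C)}\ \ \ \bar z\,]=0\qquad\text{identically in }h.$$

Since $\bar U_{CC}(\infty)=I$, the vector $v=\bar U_{CC}^{-1}\bar z$ is well defined over $\mathbb R(z)$. Expanding along the last column gives

$$\sum_{k\in C}\pm\,v_k\det h_{C\setminus\{k\},\mathcal E(C)}=0 .$$

Each determinant in this sum is a nonzero polynomial in $h$, because $C\setminus\{k\}$ can be matched onto $\mathcal E(C)$. No two of them share a monomial, because their row sets differ. Hence $v=0$. This gives $\bar Z=0$, a contradiction.

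**Step 2: the module.** Let $\beta$ be row $j$ of $G'-G$, restricted to $\mathcal Y_j$; the other entries of that row are zero. We have $U=I-(G'-G)(I-G)^{-1}$ and $w_j\notin\mathcal X_j$. So the entries of $-\beta\mathcal T_j$ are $U_{jk}$ for $w_k\in\mathcal X_j$, and $(UR-R')_{jm}$ for $r_m\in\mathcal X_j$. Each of these is an entry of $Z$ for some circuit through $j$. Step 1 gives

$$\|\beta\mathcal T_j\|_\infty\lesssim\mathcal V(G',R';F).$$

Let $b=b(\mathcal X_j,\mathcal Y_j)$. By Assumption 1(a), some $b\times b$ minor $g$ of $\mathcal T_j$ is nonzero at $\mathcal S^0$. By (3), every $b\times b$ minor that avoids row $w_i$ vanishes for all networks with this graph. So $g$ uses row $w_i$. Its cofactors along that row, padded with zeros, form a uniformly bounded vector $a$ with $\mathcal T_ja=g\,\iota_i$. Therefore

$$\|\beta_i\,g\|_\infty\lesssim\mathcal V(G',R';F).$$

Finally, $\|\beta_i\|_\infty\lesssim\|\beta_ig\|_\infty$ for small $\rho$. Otherwise a subsequence of the tame functions $\beta_i/\|\beta_i\|_\infty$ would converge to a nonzero rational function whose product with the nominal $g$ is zero. ∎

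## Appendix D. Proof of Theorem 1(2)

It suffices to prove the bound for each of the three terms of $\psi$. In each case we compare $(G^0,R^0,H)$ with $(G^1,R^0,H)$, where

$$G^1=G^0+\delta z^{-1}\iota_j\iota_i^T .$$

The filter $H$ is the same under both hypotheses, so revealing it does not help. For large $d$ and small $\delta>0$ we have $(G^1,R^0)\in\mathcal M_d$. The transfer matrices $T_0$ and $T_1$ of the two networks satisfy

$$T_1-T_0=\delta z^{-1}\begin{bmatrix}(I-G^0)^{-1}\iota_j\\0\end{bmatrix}\iota_i^TT_1 .\tag{12}$$

Since $W$ and $W^{-1}$ are bounded on the circle, $W$ affects (6) only through constants.

**The term $N^{-s-1/2}$.** Take $D=0$. Let $\bar H$ be an FIR truncation of $H^0$ with $\|\bar H-H^0\|_s\le\rho/4$. For each node $k$ with $\mathcal E_k\ne\emptyset$, choose $l(k)\in\mathcal E_k$, and put

$$H=\bar H+\tau\sum_{k:\ \mathcal E_k\neq\emptyset}z^{-3kN}\iota_k\iota_{l(k)}^T,\qquad\tau=c_3N^{-s}.$$

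For small $c_3$ and $\delta$, both networks lie in $\mathcal U_\rho$.

Let $\varphi=[\,\varphi_w\ \ \varphi_r\,]$ have lags $0,\dots,N-1$. Let $u$ be $\varphi_w(I-G^0)^{-1}$ with the entries at undisturbed nodes set to zero. Since $\mathcal E_j\neq\emptyset$, equations (2) and (12) give

$$\|\varphi T_0\|_0\ge\|uH\|_0,\qquad\|\varphi(T_1-T_0)\|_0\lesssim\delta\|u\|_0 .$$

Let $a(z^{-1})$ be a stable common denominator of $(I-G^0)^{-1}$. Then $au$ is a polynomial in $z^{-1}$ of degree at most $N+O(1)$, with $\|au\|_0\lesssim\|u\|_0$. The impulse response of $1/a$ decays exponentially. So the part $u'$ of $u$ with lags below $2N$ satisfies $\|u-u'\|_0\lesssim e^{-c_4N}\|u\|_0$ for some $c_4>0$.

For large $N$, the filters $u'\bar H$ and $z^{-3kN}u'_k$ occupy disjoint sets of lags. Hence $\|u'H\|_0\ge\tau\|u'\|_0$, and therefore $\|uH\|_0\ge\tau\|u\|_0/2$. Condition (6) holds when $\delta$ is a small multiple of $\tau N^{-1/2}$.

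**The term $\sigma N^{-1/2}$.** Take $H=H^0$ and $D=\sigma I/\sqrt{L+K}$ under both hypotheses. Then $\|\varphi Y_0\|_0\gtrsim\sigma\|\varphi\|_0$ and $\|\varphi(Y_1-Y_0)\|_0\lesssim\delta\|\varphi\|_0$. Condition (6) holds when $\delta$ is a small multiple of $\sigma N^{-1/2}$.

**The term $\sigma^2$.** Take $H=H^0$. The causal filters $A=(T_0+T_1)W/2$ and $B=(T_1-T_0)W/\delta$ are bounded in $\mathcal W_s$. Use the sensor noise filters

$$D_0=\sqrt{\delta/2}\,(A+B),\qquad D_1=\sqrt{\delta/2}\,(A-B),$$

padded with zero columns. They are admissible when $\delta$ is a small multiple of $\sigma^2$. Under both hypotheses the spectrum of $y$ equals

$$AA^*+\tfrac{\delta^2}4BB^*+\tfrac\delta2(AA^*+BB^*),$$

so the two Gaussian distributions coincide. ∎

## Appendix E. Proof of Theorem 1(3)

**Lemma 2.** *Let $j\in V$ lie in no circuit contained in $V$. Then there is a column vector $g\in\mathcal W_s$ with $(H^0g)_j=1$ and $(H^0g)_k=0$ for all $k\in V\setminus\{j\}$. Moreover, $\pi g$ is causal for some nonzero real polynomial $\pi$ in $z^{-1}$.*

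**Proof.** Take a maximum matching of $V$, with node set $B$ and source set $B'$. Then $j\in B$, and $f=\det H^0_{B,B'}$ has no zeros on the circle by Assumption 1(c). Let $g$ equal $(H^0_{B,B'})^{-1}\iota_j$ on $B'$ and zero elsewhere. This gives the required values for $k\in B$.

For $k\in V\setminus B$, Cramer's rule gives

$$(H^0g)_k=\pm\det H^0_{(B\setminus\{j\})\cup\{k\},\,B'}\big/f .$$

This is zero, because no maximum matching of $V$ omits $j$.

As a function of $z^{-1}$, $f$ is analytic in the unit disc, continuous on its closure, and has finitely many zeros there. Let $\pi$ have exactly these zeros, with multiplicities. Then $\pi/f$ is analytic in the disc and continuous on its closure, so it is causal. The same follows for $\pi g$. ∎

In both cases below we construct a network in $\mathcal U_\rho$ whose module $G_{ji}$ differs from $G^0_{ji}$ by a fixed positive multiple of $\delta$ in sup norm, and whose transfer matrix is

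$$T_1=T^0(I+E),\qquad\|E\|_\infty\lesssim\delta .\tag{13}$$

Then (6) holds when $\delta$ is a small multiple of $N^{-1/2}$, which proves the claim.

**Case 1: $j$ is not redundant.** Lemma 2, with $V$ the set of all nodes, gives $H^0g=\iota_j$. Take $G^1$ as in Appendix D, and keep $R^0$ and $H^0$. By (12), equation (13) holds with $E=\delta z^{-1}\operatorname{col}(g,0)\,\iota_i^TT_1$.

**Case 2: $j$ is redundant.** Let

$$\mathcal I=\bigcap_{\text{circuits }C\ni j}\mathcal E(C).$$

For $l\in\mathcal I\setminus\mathcal E_j$, node $j$ belongs to $V_l$ and lies in no circuit contained in $V_l$. Let $g_l$ be the vector that Lemma 2 provides for $V_l$, and let $\pi$ be the product of the corresponding polynomials.

Since (3) fails, Assumption 1(a) shows that row $w_i$ of the nominal $\mathcal T_j$ is a rational combination of the other rows. So there is a rational row vector $\beta$, supported on $\mathcal Y_j$ and with $\beta_i\ne0$, such that $u=\beta(I-G^0)^{-1}$ satisfies

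$$u_k=0\ \text{ for }w_k\in\mathcal X_j,\qquad(uR^0)_m=0\ \text{ whenever }R_{jm}\text{ is fixed}.$$

After multiplication by a scalar function, we may assume that $\beta$ is $z^{-1}\pi$ times a polynomial vector in $z^{-1}$. If $u_k\ne0$, then $\mathcal E_k\subseteq\mathcal I$. Hence $(uH^0)_l=0$ for $l\notin\mathcal I$.

Put $U=I-\delta\,\iota_ju$, and define

$$G^1=G^0+\delta\,\iota_j\beta,\qquad R^1=UR^0,\qquad H^1=UH^0\Gamma,$$

$$\Gamma=I+\delta\sum_{l\in\mathcal I\setminus\mathcal E_j}\frac{(uH^0)_l}{1-\delta\,uH^0g_l}\;g_l\,\iota_l^T .$$

The pair $(G^1,R^1)$ has the prescribed fixed entries, and it lies in $\mathcal M_d$ for large $d$ and small $\delta$. Because $u$ contains the factor $\pi$, both $(uH^0)_l\,g_l$ and $uH^0g_l$ are causal. So for small $\delta$ the filter $\Gamma$ is causal, with $\|\Gamma-I\|_s\lesssim\delta$.

It remains to check the noise topology. The matrix $UH^0$ can violate it only in the entries $(j,l)$ with $l\in\mathcal I\setminus\mathcal E_j$, where it equals $-\delta(uH^0)_l$. Multiplication by $\Gamma$ adds a multiple of $UH^0g_l$ to such a column $l$. The vector $UH^0g_l$ vanishes on $V_l\setminus\{j\}$ and equals $1-\delta\,uH^0g_l$ at $j$. Thus the entry $(j,l)$ is cancelled, and no other prescribed zero is affected.

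Hence $(G^1,R^1,H^1)\in\mathcal U_\rho$ for small $\delta$. Since $I-G^1=U(I-G^0)$, its transfer matrix is $T_1=T^0\operatorname{diag}(\Gamma,I)$. This is (13), and $\|G^1_{ji}-G^0_{ji}\|_\infty=\delta\|\beta_i\|_\infty$. ∎

## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals (in Russian). *Vestnik Moskovskogo Universiteta*, 4, 3–18.

Cao, W., Picci, G., and Lindquist, A. (2023). Identification of low rank vector processes. *Automatica*, 151. arXiv:2111.10899.

da Mata, J. V. G., Hansson, A., and Andersen, M. S. (2023). Direct system identification of dynamical networks with partial measurements: a maximum likelihood approach. arXiv:2311.00369.

Everitt, N., Bottegal, G., Rojas, C. R., and Hjalmarsson, H. (2015). On the effect of noise correlation in parameter identification of SIMO systems. *Proc. 17th IFAC Symposium on System Identification*.

Fonken, S. J. M., Ramaswamy, K. R., and Van den Hof, P. M. J. (2022). A scalable multi-step least squares method for network identification with unknown disturbance topology. *Automatica*, 141. arXiv:2106.07548.

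Gevers, M., Bazanella, A. S., and Pimentel, G. A. (2019). Identifiability of dynamical networks with singular noise spectra. *IEEE Transactions on Automatic Control*, 64(6).

Hendrickx, J. M., Gevers, M., and Bazanella, A. S. (2019). Identifiability of dynamical networks with partial node measurements. *IEEE Transactions on Automatic Control*, 64(6). arXiv:1803.05885.

Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation*, 49. arXiv:1705.04567.

Krysander, M., Åslund, J., and Nyberg, M. (2008). An efficient algorithm for finding minimal overconstrained subsystems for model-based diagnosis. *IEEE Transactions on Systems, Man, and Cybernetics, Part A*, 38(1).

Oxley, J. (2011). *Matroid Theory*, 2nd edition. Oxford University Press.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Woude, J. W. (1991). A graph-theoretic characterization for the rank of the transfer matrix of a structured system. *Mathematics of Control, Signals, and Systems*, 4, 33–40.

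Wasilkowski, G. W., and Woźniakowski, H. (2007). The power of standard information for multivariate approximation in the randomized setting. *Mathematics of Computation*, 76.

Weerts, H. H. M., Van den Hof, P. M. J., and Dankers, A. G. (2018a). Identifiability of linear dynamic networks. *Automatica*, 89, 247–258.

Weerts, H. H. M., Van den Hof, P. M. J., and Dankers, A. G. (2018b). Prediction error identification of linear dynamic networks with rank-reduced noise. *Automatica*, 98. arXiv:1711.06369.

Weerts, H. H. M., Van den Hof, P. M. J., and Dankers, A. G. (2018c). Single module identifiability in linear dynamic networks. *Proc. 57th IEEE Conference on Decision and Control*. arXiv:1803.02586.
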